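\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rt}{rt}

\begin{document}

\title{Sharp bounds on products of eigenvalues\\ for a class of rational matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n\times n$ rational matrices
$T(\lambda)=-B_0+I\lambda+\sum_{i=1}^m B_i/(\lambda-\alpha_i)$. The moduli of their
eigenvalues are known to be bounded by a root of a real rational function built from the
numbers $|\alpha_i|$ and $\|B_i\|$. We strengthen this result as follows: $(1)$ given the
moduli of the poles and spectral norm bounds on the coefficients, we find the best possible
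bound on the product of the $k$ largest moduli, for all $n$ and $k$, when the number of poles
of each modulus is unrestricted; $(2)$ we deduce an explicit bound on the $k$th largest
modulus, which for unitary coefficients is asymptotically exact as $m\to\infty$ with $n$, $k$
and $\max|\alpha_i|>0$ fixed; and $(3)$ for any induced norm we obtain an upper bound that
never exceeds the known root, and a positive lower bound whenever $T(0)$ is defined and
invertible. The new bounds are compared with the earlier ones and evaluated on examples.
\end{abstract}

\section{Introduction}\label{sec-1}

A complex number $\lambda_0$ is an eigenvalue of a square rational matrix $T(\lambda)$ if it
is not a pole and $T(\lambda_0)$ is singular. We are concerned with rational matrices
\begin{equation}\label{eq-T}
T(\lambda)=-B_0+I\lambda+\frac{B_1}{\lambda-\alpha_1}+\dots+\frac{B_m}{\lambda-\alpha_m},
\end{equation}
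with $n\times n$ complex coefficients and distinct poles. They occur in vibration problems
\cite{NLEVP} and as approximations to more general nonlinear eigenvalue problems
\cite{Saad}. Information on the size of the eigenvalues helps in choosing starting values and
contours for numerical methods.

Basavaraju, Hadimani and Jayaraman \cite{BHJ1} bounded the eigenvalues of \eqref{eq-T} by means
of the Bauer--Fike theorem, Rouch\'e's theorem and the numerical radius. With
$a=\max|\alpha_i|$, their bound for unitary coefficients is $a+\frac12(1+\sqrt{4m+1})$. In
\cite[Theorem 3.8]{BHJ2} they showed that, for arbitrary coefficients and any induced norm,
every eigenvalue has modulus at most the root $R_0>a$ of
\begin{equation}\label{eq-q0}
q_0(x)=x-\|B_0\|-\sum_{i=1}^m\frac{\|B_i\|}{x-|\alpha_i|}.
\end{equation}
This root is at most the unitary bound and the numerical radius bounds of \cite{BHJ1}. It is an
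eigenvalue of $q_0(\lambda)I$, so the same data cannot give a better bound on the largest
modulus. All these upper bounds, however, assign the same radius to every eigenvalue.

More is known for matrix polynomials. Cauchy and Pellet type bounds can be found in
\cite{BNS,HT,Melman}. Akian, Gaubert and Sharify \cite{AGS} estimate products of eigenvalues in
terms of tropical roots, extending classical inequalities for scalar polynomials. Localization
theorems for analytic matrix functions appear in \cite{BH,IMY}. In the scalar case, Hansmann and
Katriel \cite{HK} bound sums over the zeros of a Cauchy transform by relating them to the
eigenvalues of a rank one perturbation of a contraction. We take a similar point of view.

Our purpose is to determine how large the product of the $k$ largest moduli of eigenvalues of
\eqref{eq-T} can be, given the moduli of the poles and spectral norm bounds on the coefficients.
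Theorem \ref{thm-main} gives the exact supremum for all $n$ and $k$, the number of poles of each
modulus being unrestricted. The case $k=1$ contains the bound $R_0$ for the spectral norm. One
consequence concerns unitary coefficients and $a>0$. The $k$th largest modulus then satisfies
\[
|\lambda_k|\le a^{1-2n/k}\Big(m+a^2+\frac14\Big)^{n/k}\qquad(k\ge 2n),
\]
and this is asymptotically exact as $m\to\infty$. By retaining the cancellation among the
coefficients, we also obtain a bound on the largest modulus that is smaller than $R_0$ unless a
certain triangle inequality is an equality.

\medskip
We write $M_n(\mathbb C)$ for the $n\times n$ complex matrices, $\|\cdot\|_2$ for the spectral
or Euclidean norm, and $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for the singular values of $B$. We
put $|B|=(B^*B)^{1/2}$. The relation $G\preceq H$ means that $H-G$ is positive semidefinite.

\medskip
Section \ref{sec-2.1} sets up the problem. Section \ref{sec-2.2} estimates the singular values
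of an associated block matrix, and Section \ref{sec-2.3} derives the optimal bounds from these
estimates. Closed formulas are given in Section \ref{sec-2.4}, individual eigenvalues are
treated in Section \ref{sec-2.5}, and other norms and lower bounds in Section \ref{sec-2.6}.
Sections \ref{sec-3} and \ref{sec-4} contain comparisons and examples.

\section{Main results}\label{sec-2}

We first describe the data on which the bounds depend, and then prove the bounds in turn.

\subsection{Rational matrices and associated block matrices}\label{sec-2.1}

In \eqref{eq-T} we assume that $m\ge1$, that $B_1,\dots,B_m$ are nonzero, and that
$|\alpha_1|\le\dots\le|\alpha_m|=a$. Given factorizations $B_i=Y_iX_i$ in $M_n(\mathbb C)$, put
\begin{equation}\label{eq-C}
C=\begin{bmatrix}A&-X\\ Y&B_0\end{bmatrix},\quad
A=\diag(\alpha_1I,\dots,\alpha_mI),\quad
X=\begin{bmatrix}X_1\\ \vdots\\ X_m\end{bmatrix},\quad
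Y=\begin{bmatrix}Y_1&\cdots&Y_m\end{bmatrix}.
\end{equation}
The choice $X_i=I$, $Y_i=B_i$ gives the matrix $C_T$ of \cite{BHJ1}. Taking a Schur complement,
we get
\begin{equation}\label{eq-chi}
\det(\lambda I-C)=\det T(\lambda)\prod_{i=1}^m(\lambda-\alpha_i)^n .
\end{equation}
Let $N=(m+1)n$. We list the zeros of this polynomial, with multiplicity, so that
$|\lambda_1|\ge\dots\ge|\lambda_N|$. Those $\lambda_j$ that are not poles are exactly the
eigenvalues of $T(\lambda)$. In particular, every $\lambda_j$ of modulus greater than $a$ is an
eigenvalue.

Fix numbers $0\le a_1<\dots<a_p=a$, $b_0\ge0$ and $b_1,\dots,b_p>0$. Let $R$ be the unique root
in $(a,\infty)$ of
\[
q(x)=x-b_0-\sum_{l=1}^p\frac{b_l}{x-a_l}.
\]
We say that $T(\lambda)$ is \emph{dominated by $q$} if the distinct moduli of its poles are
$a_1,\dots,a_p$ and, with $J_l=\{i:|\alpha_i|=a_l\}$,
\begin{equation}\label{eq-dom}
\|B_0\|_2\le b_0,\qquad
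\Big\|\sum_{i\in J_l}|B_i|\Big\|_2^{1/2}\,\Big\|\sum_{i\in J_l}|B_i^*|\Big\|_2^{1/2}\le b_l
\quad(1\le l\le p).
\end{equation}
The product in \eqref{eq-dom} is at most $\sum_{i\in J_l}\|B_i\|_2$, with equality if $J_l$ has
one element. Thus $T(\lambda)$ is always dominated by the function $q_0$ of \eqref{eq-q0}, formed
with the spectral norm.

Suppose that $T(\lambda)$ is dominated by $q$, and write $B_i=U_i|B_i|$ with $U_i$ unitary. For
$i\in J_l$ take $X_i=\gamma_l|B_i|^{1/2}$ and $Y_i=\gamma_l^{-1}U_i|B_i|^{1/2}$, so that
$X_i^*X_i=\gamma_l^2|B_i|$ and $Y_iY_i^*=\gamma_l^{-2}|B_i^*|$. Choose $\gamma_l>0$ so that the
sums of these two families over $J_l$ have equal norms. Then
\begin{equation}\label{eq-bal}
\|B_0\|_2\le b_0,\qquad
\sum_{i\in J_l}X_i^*X_i\preceq b_lI,\qquad \sum_{i\in J_l}Y_iY_i^*\preceq b_lI .
\end{equation}
We call a matrix $C$ satisfying \eqref{eq-bal} \emph{balanced}. By the Cauchy--Schwarz inequality,
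\begin{equation}\label{eq-CS}
\sum_{i\in J_l}|u^*B_iv|\le\sum_{i\in J_l}\|Y_i^*u\|_2\|X_iv\|_2\le b_l
\qquad\text{for all unit vectors }u,v.
\end{equation}

We shall pass from singular values to eigenvalues through Weyl's inequality.

\begin{theorem}[Weyl; see Section II.3 of \cite{Bhatia}]\label{thm-Weyl}
If $C\in M_N(\mathbb C)$ has eigenvalues $\lambda_1,\dots,\lambda_N$, arranged by nonincreasing
modulus, then $|\lambda_1\cdots\lambda_k|\le\sigma_1(C)\cdots\sigma_k(C)$ for $1\le k\le N$.
\end{theorem}

Finally, let $h$ be a continuous, strictly increasing function on $(a,\infty)$ that tends to
$+\infty$. We write $\rt(h)$ for its zero, and put $\rt(h)=a$ if it has none. For $x>a$ we have
$h(x)\le0$ if and only if $x\le\rt(h)$, and likewise with strict inequalities.

\subsection{Bounds on the eigenvalues of $T(\lambda)$ using singular values}\label{sec-2.2}

For real $x$ with $|x|$ different from every $|\alpha_i|$, define
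\begin{equation}\label{eq-K}
K(x)=B_0-\sum_{i=1}^m\frac{\overline{\alpha_i}\,B_i}{x^2-|\alpha_i|^2},\qquad
\varphi(x)=x-\sum_{l=1}^p\frac{b_l\,x}{x^2-a_l^2}.
\end{equation}
The singular values of $C$ that exceed $a$ can be counted with a matrix of order $2n$.

\begin{lemma}\label{lem-inertia}
Let $C$ be as in \eqref{eq-C}, let $x>a$, and put $d_i=x^2-|\alpha_i|^2$. The number of singular
values of $C$ greater than $x$ equals the number of negative eigenvalues of
\[
M(x)=\begin{bmatrix} xI-x\sum_i Y_iY_i^*/d_i & -K(x)\\[2pt]
-K(x)^* & xI-x\sum_i X_i^*X_i/d_i\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
The Hermitian matrix $\left[\begin{smallmatrix}xI&-C\\-C^*&xI\end{smallmatrix}\right]$ has
eigenvalues $x\pm\sigma_j(C)$. Interchanging its second and third block rows and columns gives
$\left[\begin{smallmatrix}D&F\\F^*&G\end{smallmatrix}\right]$, where
\[
D=\begin{bmatrix}xI&-A\\-A^*&xI\end{bmatrix},\qquad
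F=\begin{bmatrix}0&X\\-Y^*&0\end{bmatrix},\qquad
G=\begin{bmatrix}xI&-B_0\\-B_0^*&xI\end{bmatrix}.
\]
Since $x>a$, the matrix $D$ is positive definite. By Sylvester's law of inertia, the whole matrix
has as many negative eigenvalues as $G-F^*D^{-1}F$. Direct multiplication gives
\[
F^*D^{-1}F=\sum_{i=1}^m\frac1{d_i}
\begin{bmatrix}xY_iY_i^*&-\overline{\alpha_i}B_i\\-\alpha_iB_i^*&xX_i^*X_i\end{bmatrix},
\]
so $G-F^*D^{-1}F=M(x)$.
\end{proof}

\begin{theorem}\label{thm-sv}
Let $T(\lambda)$ be dominated by $q$, and let $C$ be balanced. The functions
$\varphi\pm\sigma_j(K)$ are continuous and strictly increasing on $(a,\infty)$, and tend to
$+\infty$. Put
\[
s_j=\rt\big(\varphi-\sigma_j(K)\big),\qquad t_j=\rt\big(\varphi+\sigma_j(K)\big)
\qquad(1\le j\le n).
\]
Let $\mu_1\ge\dots\ge\mu_N$ be the list $s_1,\dots,s_n,t_n,\dots,t_1$, followed by
$|\alpha_m|,\dots,|\alpha_2|$, each of the latter repeated $n$ times. Then
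\[
\sigma_k(C)\le\mu_k\quad\text{and}\quad|\lambda_1\cdots\lambda_k|\le\mu_1\cdots\mu_k
\qquad(1\le k\le N).
\]
In particular, every eigenvalue of $T(\lambda)$ has modulus at most $s_1$.
\end{theorem}

\begin{proof}
Let $a<x<y$. By \eqref{eq-CS},
\[
\|K(x)-K(y)\|_2\le\sum_{l=1}^p a_lb_l\Big(\frac1{x^2-a_l^2}-\frac1{y^2-a_l^2}\Big),
\]
and hence
\[
\varphi(y)-\varphi(x)-\|K(x)-K(y)\|_2\ge
y-x+\sum_{l=1}^pb_l\Big(\frac1{x+a_l}-\frac1{y+a_l}\Big)\ge y-x .
\]
Since $|\sigma_j(K(x))-\sigma_j(K(y))|\le\|K(x)-K(y)\|_2$, the first assertion follows. It is
then clear that $s_1\ge\dots\ge s_n\ge t_n\ge\dots\ge t_1\ge a$.

For $x>a$, \eqref{eq-bal} gives
\[
\begin{bmatrix}\varphi(x)I&-K(x)\\-K(x)^*&\varphi(x)I\end{bmatrix}\preceq M(x).
\]
The matrix on the left has eigenvalues $\varphi(x)\pm\sigma_j(K(x))$. If $k\le2n$ and $x>\mu_k$,
fewer than $k$ of them are negative. The same is then true of the eigenvalues of $M(x)$, and
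Lemma \ref{lem-inertia} gives $\sigma_k(C)\le x$. Thus $\sigma_k(C)\le\mu_k$ for $k\le 2n$.

The matrix $C-\diag(A,0)$ has rank at most $2n$. Therefore
$\sigma_k(C)\le\sigma_{k-2n}(A)=\mu_k$ for $k>2n$. Theorem \ref{thm-Weyl} completes the proof.
\end{proof}

\subsection{Optimal bounds using a family of rational functions}\label{sec-2.3}

We now compare each pair $(s_j,t_j)$ with the extreme roots of a real scalar function. For
$0\le\tau\le p+1$ and $0\le l\le p$, let
\[
w_l=w_l(\tau)=\max\big\{-1,\ \min\{1,\ 2(\tau-l)-1\}\big\}.
\]
As $\tau$ increases, the numbers $w_0,w_1,\dots,w_p$ move from $-1$ to $1$, one after another. Put
\begin{align*}
e_\tau(x)&=w_0b_0+\sum_{l=1}^p\frac{w_la_lb_l}{x^2-a_l^2},\\
q_\tau(x)&=\varphi(x)-e_\tau(x)
=x-w_0b_0-\sum_{l=1}^p\frac{b_l}{2}\Big(\frac{1+w_l}{x-a_l}+\frac{1-w_l}{x+a_l}\Big).
\end{align*}
Then $q_\tau=q$ when $\tau=p+1$. (The symbol $q_0$ will always denote the function
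\eqref{eq-q0}.) The functions $q_\tau(x)$ and $-q_\tau(-x)=\varphi(x)+e_\tau(x)$ have derivative at
least $1$ on $(a,\infty)$, so we may define
\[
R_\tau^+=\rt(\varphi-e_\tau),\qquad R_\tau^-=\rt(\varphi+e_\tau),\qquad
P=\max_{0\le\tau\le p+1}R^+_\tau R^-_\tau .
\]
The numbers $R^\pm_\tau$ are continuous in $\tau$, because $\varphi\mp e_\tau$ is continuous in
$\tau$ and strictly increasing in $x$. Hence the maximum exists. Since $|e_\tau|\le e_{p+1}$ on
$(a,\infty)$, we have $a\le R_\tau^\pm\le R=R^+_{p+1}$. Therefore
\begin{equation}\label{eq-order}
aR\le P\le R^2 .
\end{equation}

The next lemma is the main step. The end of its proof is an exchange argument of the kind used
for the Neyman--Pearson lemma.

\begin{lemma}\label{lem-key}
In the setting of Theorem \ref{thm-sv}, for each $j$ there is a $\tau\in[0,p+1]$ such that
$s_j\le R^+_\tau$ and $t_j\le R^-_\tau$. In particular, $s_j\le R$ and $s_jt_j\le P$.
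\end{lemma}

\begin{proof}
Write $s=s_j$ and $t=t_j$. By \eqref{eq-CS}, $\|K(x)\|_2\le e_{p+1}(x)$ for $x>a$. Hence
$\varphi-\sigma_j(K)\ge q$ on $(a,\infty)$, and $s\le R$. If $t=a$, we may take $\tau=p+1$.

Suppose that $s\ge t>a$. Then $\sigma_j(K(s))=\varphi(s)$ and $\sigma_j(K(t))=-\varphi(t)$. The
span of the first $j$ right singular vectors of $K(s)$ and the span of the last $n-j+1$ right
singular vectors of $K(t)$ have a unit vector $v$ in common. It satisfies
\[
\|K(s)v\|_2\ge\varphi(s),\qquad \|K(t)v\|_2\le-\varphi(t).
\]
Choose a unit vector $u$ with $u^*K(s)v=\|K(s)v\|_2$, and let
$e(x)=\operatorname{Re}\,u^*K(x)v$. Then
\begin{equation}\label{eq-e}
e(s)\ge\varphi(s),\qquad e(t)\le-\varphi(t).
\end{equation}
By \eqref{eq-CS},
\[
e(x)=c_0+\sum_{l=1}^p\frac{c_l}{x^2-a_l^2},\qquad\text{where }
|c_0|\le b_0\text{ and }|c_l|\le a_lb_l .
\]
Thus $e_0(s)\le e(s)\le e_{p+1}(s)$, and there is a $\tau$ with $e_\tau(s)=e(s)$. Choose
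$r\in\{0,\dots,p\}$ with $r\le\tau\le r+1$, so that $w_l=1$ for $l<r$ and $w_l=-1$ for $l>r$. Put
$\delta_0=w_0b_0-c_0$, $\kappa_0=1$, and
\[
\delta_l=\frac{w_la_lb_l-c_l}{s^2-a_l^2},\qquad
\kappa_l=\frac{s^2-a_l^2}{t^2-a_l^2}=1+\frac{s^2-t^2}{t^2-a_l^2}\qquad(1\le l\le p).
\]
We have $\sum_{l=0}^p\delta_l=e_\tau(s)-e(s)=0$. Moreover, $\delta_l\ge0$ for $l<r$,
$\delta_l\le0$ for $l>r$, and $\kappa_0\le\kappa_1\le\dots\le\kappa_p$. It follows that
\[
e_\tau(t)-e(t)=\sum_{l=0}^p\delta_l\kappa_l=\sum_{l=0}^p\delta_l(\kappa_l-\kappa_r)\le0 .
\]
Together with \eqref{eq-e}, this gives $(\varphi-e_\tau)(s)\le0$ and $(\varphi+e_\tau)(t)\le0$.
Hence $s\le R^+_\tau$ and $t\le R^-_\tau$.
\end{proof}

\begin{theorem}\label{thm-main}
Let $T(\lambda)$ be an $n\times n$ rational matrix of the form \eqref{eq-T} that is dominated by
$q$. Then, for $1\le k\le N$,
\begin{equation}\label{eq-main}
|\lambda_1\cdots\lambda_k|\le\Pi_k:=
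\begin{cases}
R^k,& k\le n,\\
R^{2n-k}P^{k-n},& n<k\le 2n,\\
P^n a^{k-2n},& k>2n.
\end{cases}
\end{equation}
For all $q$, $n$ and $k$ (with $k\le2n$ if $a=0$), the number $\Pi_k$ is the supremum of
$|\lambda_1\cdots\lambda_k|$ over all such $T(\lambda)$ with $N\ge k$, the number $m$ of poles
being unrestricted.
\end{theorem}

\begin{proof}
Let $C$ be balanced. In the product $\mu_1\cdots\mu_k$ of Theorem \ref{thm-sv}, pair each $t_j$
that occurs with $s_j$. By Lemma \ref{lem-key}, each pair contributes at most $P$ and each
unpaired $s_j$ at most $R$. Every other factor is at most $a$. Hence
\begin{equation}\label{eq-sing}
\sigma_1(C)\cdots\sigma_k(C)\le\Pi_k,
\end{equation}
and \eqref{eq-main} follows from Theorem \ref{thm-Weyl}.

To prove sharpness, choose $\tau$ with $R^+_\tau R^-_\tau=P$. Let $d=\min\{n,\max\{0,k-n\}\}$ and
\[
T_0(\lambda)=\diag\big(q_\tau(\lambda)I_d,\ q(\lambda)I_{n-d}\big).
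\]
The residues of $T_0$ at its poles of modulus $a_l$ are negative semidefinite and add up to
$-b_lI$. So $T_0$ is dominated by $q$. Each of the last $n-d$ diagonal entries contributes the
eigenvalue $R$. Each of the first $d$ contributes $R^+_\tau$ if $R^+_\tau>a$, and $-R^-_\tau$ if
$R^-_\tau>a$. When $a=0$, both of these conditions hold, and $T_0$ gives equality in
\eqref{eq-main}.

When $a>0$, it remains to supply the factors of $\Pi_k$ that are equal to $a$. Take distinct
nonreal points $\xi_1,\dots,\xi_k$ of modulus $a$, and let $0<\varepsilon<1$. Form $T_\varepsilon$
from $T_0$ by multiplying the residues at $\pm a$ by $1-\varepsilon$ and adding
\[
-\frac{\varepsilon b_p}{k}\sum_{j=1}^k\frac{I}{\lambda-\xi_j}.
\]
Then $T_\varepsilon$ is also dominated by $q$. As $\varepsilon\to0$, its monic polynomial
\eqref{eq-chi} converges to that of $T_0$ multiplied by $\prod_j(\lambda-\xi_j)^n$. The limit has
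$k$ zeros whose moduli have product $\Pi_k$. By continuity of the zeros, the supremum is at least
$\Pi_k$.
\end{proof}

\begin{remark}\label{rem-distinct}
For $k\le n$ and for $k\ge2n$, the matrices $T_0$ and $T_\varepsilon$ are scalar multiples of $I$.
For these $k$, the bound therefore stays sharp under the stronger hypothesis
$\sum_{i\in J_l}\|B_i\|_2\le b_l$. Note also that the proof of \eqref{eq-sing} uses only
\eqref{eq-bal}. It does not require the $\alpha_i$ in \eqref{eq-C} to be distinct.
\end{remark}

\subsection{Bounds in closed form}\label{sec-2.4}

If only the largest modulus $a$ of the poles is used, both constants can be written down. In this
subsection and the next, $b$ and $\beta$ are numbers such that
\begin{equation}\label{eq-beta}
\|B_0\|_2\le b,\qquad
\Big\|\sum_{i=1}^m|B_i|\Big\|_2^{1/2}\Big\|\sum_{i=1}^m|B_i^*|\Big\|_2^{1/2}\le\beta .
\end{equation}
For instance, one may take $\beta=\sum_{i=1}^m\|B_i\|_2$.

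\begin{theorem}\label{thm-closed}
Let $T(\lambda)$ satisfy \eqref{eq-beta}. Then \eqref{eq-main} holds with $R$ and $P$ replaced by
\[
R_*=\frac{a+b+\sqrt{(a-b)^2+4\beta}}2,\qquad
P_*=\begin{cases}
ab+\beta,& b\ge2a,\\[2pt]
a^2+\beta+\frac{b^2}4,& b<2a\text{ and }\beta\ge\frac b2\big(a-\frac b2\big),\\[2pt]
aR_*,& b<2a\text{ and }\beta<\frac b2\big(a-\frac b2\big).
\end{cases}
\]
In all cases $P_*\le a^2+\beta+b^2/4$. The resulting bound is the best possible one that depends
only on $n,k,a,b$ and $\beta$.
\end{theorem}

\begin{proof}
Factor the $B_i$ as in Section \ref{sec-2.1}, but with a single constant $\gamma$, so that
$X^*X\preceq\beta I$ and $YY^*\preceq\beta I$. Keep $X$, $Y$ and $B_0$ fixed. The product
$\sigma_1(C)\cdots\sigma_k(C)$ is the spectral norm of the $k$th compound matrix of $C$, whose
entries are polynomials in $\alpha_1,\dots,\alpha_m$. Apply the maximum principle in each variable.
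It shows that the maximum of this norm over $|\alpha_i|\le a$ is attained at a point where every
$|\alpha_i|=a$. At that point $C$ is balanced for $q(x)=x-b-\beta/(x-a)$, and the root $R$ of this
function is $R_*$. By Remark \ref{rem-distinct} and Theorem \ref{thm-main}, it remains to show that
$P=P_*$ for this $q$.

If $a=0$, then $q_\tau(x)=x-w_0b-\beta/x$ and $P=\beta$, as required. Let $a>0$ and consider
\[
g(x)=(x^2-a^2)q_\tau(x)=(x-w_0b)(x^2-a^2)-\beta(x+w_1a).
\]
We have $g(a)\le0\le g(-a)$. If $R^+_\tau=a$, then $g>0$ on $(a,\infty)$, and so $g(a)=0$. Thus
$R^+_\tau$ is always a root of $g$, and so, likewise, is $-R^-_\tau$. The third root $y$ lies in
$[-a,a]$, because $q_\tau'>0$ outside this interval. Put $d=R^+_\tau-R^-_\tau$ and
$\Delta=R_*-a$. Vieta's formulas and the inequalities $a\le R_\tau^\pm\le R_*$ give
\[
R^+_\tau R^-_\tau=a^2+\beta+dy,\qquad d+y=w_0b,\qquad |d|\le\Delta .
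\]
Consequently $dy\le|y|(b-|y|)$ and $dy\le|d|(b-|d|)$. In particular,
$P\le a^2+\beta+b^2/4$. For $1\le\tau\le2$ we have $w_0=1$, while $w_1$ ranges over $[-1,1]$.

\smallskip
\emph{Case 1: $b\ge2a$.} Since $|y|\le a\le b/2$, we get $dy\le a(b-a)$, and so $P\le ab+\beta$.
For $\tau=1$, the numbers $R^+_\tau$ and $-R^-_\tau$ are the roots of $(x-b)(x+a)-\beta$. This gives
equality.

\smallskip
\emph{Case 2: $b<2a$ and $\beta\ge\frac b2(a-\frac b2)$.} With $w_0=1$,
\[
g(b/2)=\tfrac b2\big(a^2-\tfrac{b^2}4\big)-\beta\big(\tfrac b2+w_1a\big).
\]
This is positive for $w_1=-1$ and nonpositive for $w_1=1$, so it vanishes for some
$\tau\in[1,2]$. As $b/2<a$, we then have $y=d=b/2$. Hence $P=a^2+\beta+b^2/4$.

\smallskip
\emph{Case 3: $b<2a$ and $\beta<\frac b2(a-\frac b2)$.} The number $\Delta$ is the positive root of
$x(x+a-b)=\beta$, so $\Delta<b/2$. Thus $dy\le\Delta(b-\Delta)=a\Delta-\beta$, which gives
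$P\le aR_*$. Equality follows from \eqref{eq-order}.
\end{proof}

\subsection{Bounds on individual eigenvalues of $T(\lambda)$}\label{sec-2.5}

Since $|\lambda_k|^k\le|\lambda_1\cdots\lambda_k|$, the preceding theorems bound each eigenvalue
separately. The next result shows that in many cases nothing is lost in this step.

\begin{theorem}\label{thm-single}
Let $T(\lambda)$ satisfy \eqref{eq-beta}, with $a>0$. Then
\begin{equation}\label{eq-single}
|\lambda_k|\le a^{1-2n/k}P_*^{\,n/k}\qquad(2n\le k\le N).
\end{equation}
For $r>a$, at most $n\log(P_*/a^2)/\log(r/a)$ eigenvalues have modulus $r$ or more. Given $n$,
$k\ge2n$, $a>0$, $b$ and $\beta>0$, equality holds in \eqref{eq-single} for some $T(\lambda)$ in
each of the following cases:
\begin{enumerate}
\item[(i)] $b=0$;
\item[(ii)] $0<b<2a$, $\beta\ge3ab$, and $k$ is a multiple of $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Inequality \eqref{eq-single} follows from Theorem \ref{thm-closed}. Form $\Pi_k$ with $R_*$ and
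$P_*$. By \eqref{eq-order}, $\Pi_k/a^k\le(P_*/a^2)^n$ for every $k$. So $|\lambda_k|\ge r$ implies
$(r/a)^k\le(P_*/a^2)^n$, which is the second assertion.

\smallskip
(i) Let $Z$ be the $k\times k$ cyclic shift, $Z\mathbf e_j=\mathbf e_{j+1}$ with indices modulo
$k$. Let $V=[\mathbf e_2\ \mathbf e_4\ \cdots\ \mathbf e_{2n}]$, so that $V^*V=I$ and $V^*ZV=0$. Put
\[
T(\lambda)=I\lambda-\beta V^*Z^2(\lambda I-aZ)^{-1}V .
\]
Write $Z=\sum_{j=1}^k\omega^jF_j$, where $\omega$ is a primitive $k$th root of unity and the $F_j$
are the spectral projections. The residue of $T$ at $a\omega^j$ is
$B_j=-\beta\omega^{2j}V^*F_jV$. Hence $\sum|B_j|=\sum|B_j^*|=\beta I$. Since $V^*ZV=0$, we have
$T(\lambda)=\lambda\big(I-\frac\beta aV^*Z(\lambda I-aZ)^{-1}V\big)$. Therefore
\[
\det T(\lambda)=\lambda^n\,
\frac{\det\big(\lambda I-(aI+\frac\beta aVV^*)Z\big)}{\det(\lambda I-aZ)}
=\lambda^n\,\frac{\lambda^k-a^{k-2n}(a^2+\beta)^n}{\lambda^k-a^k}.
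\]
As $P_*=a^2+\beta$, equality holds in \eqref{eq-single}.

\smallskip
(ii) Write $k=\ell n$, where $\ell\ge2$. Replacing $T(\lambda)$ by $T(a\lambda)/a$, we may assume
that $a=1$. Put $c=b/2\in(0,1)$, $Q=P_*=1+c^2+\beta$ and $\rho=Q^{1/\ell}$. We shall construct a
scalar function $f$ of the form \eqref{eq-T} that satisfies \eqref{eq-beta}, has its poles on the
unit circle, and has $\ell$ zeros of modulus $\rho$. Then $T=fI$ gives equality.

We have $Q\ge1+6c+c^2$. Hence $Q\ge8c$, and also $Q\ge\exp(2c)$ by the convexity of
$\exp(2c)-c^2$ on $[0,1]$. The function
\[
W(z)=Q+(1-cz)(1-c/z)
\]
is positive on the unit circle. Its zeros are $z_0$ and $1/z_0$, where $0<z_0<c/Q$ and
$Qz_0=(c-z_0)(1-cz_0)$.

We first find points $\xi_1,\dots,\xi_\ell$ of modulus $\rho$ such that
\begin{equation}\label{eq-xi}
\prod_{j=1}^\ell H(\xi_j)=(1-cz_0)^2,\qquad\text{where }
H(\xi)=\frac{1-\xi z_0}{1-z_0/\overline\xi}.
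\end{equation}
Take $\lfloor\ell/2\rfloor$ copies of the pair $\rho\exp(\pm\mathrm i\theta)$, and add the point
$\rho$ if $\ell$ is odd. The product is then real and continuous in $\theta$. Since
$0<H(\rho)\le1-z_0(\rho-1/\rho)\le\rho^{-2z_0}$ and $cz_0<1/8$, its value at $\theta=0$ is at most
\[
Q^{-2z_0}\le\exp(-4cz_0)\le(1-cz_0)^2 .
\]
Its value at $\theta=\pi$ exceeds $1$. For even $\ell$, this follows from $H(-\rho)>1$. For odd
$\ell$, we use in addition that $H(\rho)H(-\rho)^2>1$, which holds because
$\rho z_0<cQ^{-2/3}<1/4$ and $(1-x)(1+x)^2$ increases on $[0,1/3]$. So \eqref{eq-xi} holds for some
$\theta$.

Now define
\[
\Theta(z)=\frac1Q\prod_{j=1}^\ell\frac{1-\xi_jz}{1-z/\overline{\xi_j}},\qquad
\Psi(z)=\frac{(z-c)\Theta(z)}{z(1-cz)},\qquad G(z)=\frac{W(z)}{1+\Psi(z)}.
\]
Here $\Theta$ is a Blaschke product of degree $\ell$, with $\Theta(0)=1/Q$ and $\Theta(\infty)=Q$.
The function $\Psi$ has degree at most $\ell+2$, and it maps the unit circle to itself with winding
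number $\ell$. It therefore takes the value $-1$ at $\ell$ or more points of the circle. By
\eqref{eq-xi}, $\Psi(z_0)=-1$, and by reflection $\Psi(1/z_0)=-1$. It follows that the zeros of
$1+\Psi$ are $z_0$, $1/z_0$ and exactly $\ell$ points $\zeta_1,\dots,\zeta_\ell$ of the circle, all
simple. As the winding number is $\ell$, the argument of $\Psi$ is increasing at each $\zeta_j$.
That is, $\zeta_j\Psi'(\zeta_j)=-|\Psi'(\zeta_j)|$.

The finite poles of $G$ are thus the $\zeta_j$. Moreover, $G(0)=Q$ and $G(z)=-cz+1+c^2+O(1/z)$ at
infinity. The residue theorem, applied to $G(z)/z$ on a large circle, gives
\begin{equation}\label{eq-res}
\sum_{j=1}^\ell\frac{W(\zeta_j)}{|\Psi'(\zeta_j)|}=Q-1-c^2=\beta .
\end{equation}
Define $f$ by
\[
f(1/z)=\frac{\Theta(z)G(z)}z=\big(W(z)-G(z)\big)\frac{1-cz}{z-c}.
\]
The first expression is regular at $z=c$ and at $z=\infty$. The second then shows that the only
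poles are $z=0$ and the $\zeta_j$, and that $f(1/z)=1/z-2c+O(z)$ near $0$. Hence
\[
f(\lambda)=-b+\lambda+\sum_{j=1}^\ell\frac{B_j}{\lambda-1/\zeta_j},\qquad
|B_j|=\frac{W(\zeta_j)}{|\Psi'(\zeta_j)|}.
\]
By \eqref{eq-res}, $\sum|B_j|=\beta$. Finally, $\Theta$ vanishes at the points $1/\xi_j$, so
$\xi_1,\dots,\xi_\ell$ are zeros of $f$, counted with multiplicity.
\end{proof}

We turn to unitary coefficients, the setting of \cite[Theorem 2.4]{BHJ1}.

\begin{theorem}\label{thm-unitary}
Let $B_0,\dots,B_m$ be unitary and let $a>0$. Then
$|\lambda_1|\le\frac12\big(a+1+\sqrt{(a-1)^2+4m}\big)$ and
\[
|\lambda_k|\le a^{1-2n/k}\Big(m+a^2+\frac14\Big)^{n/k}\qquad(2n\le k\le N).
\]
Fix $n$, $k$ and $a$, and let $\Lambda_k(m)$ be the supremum of $|\lambda_k|$ over all such
$T(\lambda)$ with $m$ poles. As $m\to\infty$,
\[
\Lambda_k(m)=(1+o(1))\cdot\begin{cases}\sqrt m,&k\le2n,\\ a^{1-2n/k}\,m^{n/k},&k\ge2n.\end{cases}
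\]
\end{theorem}

\begin{proof}
The inequalities are Theorems \ref{thm-closed} and \ref{thm-single} with $b=1$ and $\beta=m$. (The
one for $\lambda_1$ is already in \cite[Theorem 2.11]{BHJ1}.) They give the upper estimates for
$\Lambda_k(m)$. Since $|\lambda_k|\ge|\lambda_{2n}|$ for $k\le2n$, it suffices to prove the lower
estimate when $d=k-2n\ge0$.

Let $m>d$, let $\omega$ be a primitive $m$th root of unity, and let $Z$ be the $n\times n$ cyclic
shift. Take
\[
\alpha_j=a\omega^j,\qquad B_0=I,\qquad B_j=-Z\diag(\omega^{-jd},1,\dots,1)\qquad(1\le j\le m).
\]
For $|\lambda|>a$ and an integer $h$ with $0\le h<m$, expansion in a geometric series gives
\[
\sum_{j=1}^m\frac{\omega^{-jh}}{\lambda-a\omega^j}
=\frac{m\,(a/\lambda)^h}{\lambda\,(1-(a/\lambda)^m)}.
\]
Using this with $h=d$ and $h=0$, we obtain
\[
\det T(\lambda)=(\lambda-1)^n-\frac{m^na^d}{\lambda^{n+d}\,(1-(a/\lambda)^m)^n}.
\]
Put $r_m=(m^na^d)^{1/k}$, which tends to infinity. Then $r_m^{-n}\det T(r_mz)$ converges to
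$z^n-z^{n-k}$ uniformly on $\frac12\le|z|\le2$. The limit vanishes at the $k$th roots of unity. By
Hurwitz's theorem, $T(\lambda)$ has $k$ eigenvalues of modulus $(1+o(1))r_m$.
\end{proof}

\subsection{Upper and lower bounds using an arbitrary induced norm}\label{sec-2.6}

The matrix $K(x)$ is useful in other norms as well. As $\lambda$ runs over the circle
$|\lambda|=x$, the number $1/(\lambda-\alpha)$ runs over a circle with centre
$\overline\alpha/(x^2-|\alpha|^2)$. This is the inversion rule of circular arithmetic \cite{GH}.
Fix a norm on $\mathbb C^n$ and the matrix norm it induces. Put
\[
\eta(x)=\sum_{i=1}^m\frac{x\,\|B_i\|}{\big|x^2-|\alpha_i|^2\big|},\qquad
\nu(B)=\min_{\|v\|=1}\|Bv\| .
\]

\begin{theorem}\label{thm-norm}
Let $\lambda_0$ be an eigenvalue of the rational matrix \eqref{eq-T}.
\begin{enumerate}
\item[(1)] The function $x-\eta(x)-\|K(x)\|$ has a largest zero $S$ in $(a,\infty)$, and
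$|\lambda_0|\le S$.
\item[(2)] Suppose that $\alpha_1\ne0$ and that $T(0)$ is invertible. Let $L$ be the supremum of
all $y\in(0,|\alpha_1|]$ such that $x+\eta(x)<\nu(K(x))$ for $0\le x<y$. Then
$0<L\le|\lambda_0|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $x=|\lambda_0|$ differs from every $|\alpha_i|$. Then
\[
\frac1{\lambda_0-\alpha_i}=\frac{\overline{\alpha_i}+\lambda_0\zeta_i}{x^2-|\alpha_i|^2},
\qquad\text{where }\zeta_i=\frac{\overline{\lambda_0-\alpha_i}}{\lambda_0-\alpha_i}
\text{ has modulus }1.
\]
For an eigenvector $v$ of norm one, the equation $T(\lambda_0)v=0$ therefore gives
$\|\lambda_0v-K(x)v\|\le\eta(x)$. Hence
\begin{equation}\label{eq-two}
x-\eta(x)\le\|K(x)\|\qquad\text{and}\qquad\nu(K(x))\le x+\eta(x).
\end{equation}
The function in (1) is continuous on $(a,\infty)$. It tends to $-\infty$ as $x\to a^+$ and to
$+\infty$ as $x\to\infty$. So $S$ exists and the function is positive beyond $S$. The first
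inequality in \eqref{eq-two} now proves (1).

For (2), note that $K(0)=-T(0)$. Thus $\nu(K(0))>0=\eta(0)$, and $L>0$ by continuity. The second
inequality in \eqref{eq-two} rules out $|\lambda_0|<L$.
\end{proof}

\section{Comparison of bounds}\label{sec-3}

We compare our bounds on the extreme moduli with the root $R_0$ of \eqref{eq-q0} and with the
lower bound of \cite[Theorem 2.8]{BHJ1}. That lower bound assumes that $\alpha_1\neq0$, that $B_0$
is invertible, and that
\begin{equation}\label{eq-hyp}
\|B_0^{-1}\|^{-1}>\sum_{i=1}^m\frac{\|B_i\|}{|\alpha_i|}.
\end{equation}
It is the zero $\widetilde R\in(0,|\alpha_1|)$ of the increasing function
\[
p_0(x)=x-\|B_0^{-1}\|^{-1}+\sum_{i=1}^m\frac{\|B_i\|}{|\alpha_i|-x}.
\]

\begin{theorem}\label{thm-compare}
Let $T(\lambda)$ be as in \eqref{eq-T}.
\begin{enumerate}
\item[(1)] For every induced norm, $S\le R_0$. Equality holds if and only if
\begin{equation}\label{eq-tri}
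\|K(R_0)\|=\|B_0\|+\sum_{i=1}^m\frac{|\alpha_i|\,\|B_i\|}{R_0^2-|\alpha_i|^2}.
\end{equation}
\item[(2)] For the spectral norm, with $b_0,\dots,b_p$ chosen to give equality in \eqref{eq-dom},
we have $s_1\le S$ and $s_1\le R\le R_0$. Moreover, $S<R_0$ unless there are unit vectors $u,v$
with $B_0v=\|B_0\|_2\,u$ and $\overline{\alpha_i}B_iv=-|\alpha_i|\,\|B_i\|_2\,u$ for
$1\le i\le m$.
\item[(3)] Under the assumptions of \cite[Theorem 2.8]{BHJ1}, $T(0)$ is invertible and
$L\ge\widetilde R$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x>a$,
\[
\big(x-\eta(x)-\|K(x)\|\big)-q_0(x)
=\|B_0\|+\sum_{i=1}^m\frac{|\alpha_i|\,\|B_i\|}{x^2-|\alpha_i|^2}-\|K(x)\|\ge0 .
\]
Since $q_0>0$ on $(R_0,\infty)$, this proves (1).

In (2) we have $b_l\le\sum_{i\in J_l}\|B_i\|_2$. So $\varphi(x)\ge x-\eta(x)$ and $q(x)\ge q_0(x)$
for $x>a$, which gives $s_1\le S$ and $R\le R_0$. The inequality $s_1\le R$ is part of Lemma
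\ref{lem-key}. If \eqref{eq-tri} holds, choose unit vectors with $u^*K(R_0)v=\|K(R_0)\|_2$. Then
$u^*B_0v=\|B_0\|_2$ and $-\overline{\alpha_i}\,u^*B_iv=|\alpha_i|\,\|B_i\|_2$ for each $i$. The
equality case of the Cauchy--Schwarz inequality yields the stated relations.

For (3), let $0\le x<|\alpha_1|$. Then
\[
\nu(K(x))\ge\|B_0^{-1}\|^{-1}-\sum_{i=1}^m\frac{|\alpha_i|\,\|B_i\|}{|\alpha_i|^2-x^2},
\]
and so $x+\eta(x)-\nu(K(x))\le p_0(x)$. The right side is negative on $[0,\widetilde R)$, and both
assertions follow.
\end{proof}

\begin{remark}\label{rem-compare}\hfill
\begin{enumerate}
\item Theorems 2.11 and 2.12 of \cite{BHJ1} are upper estimates for $R_0$. By
\cite[Theorem 3.1]{BHJ1}, so is the unitary bound of \cite[Theorem 2.4]{BHJ1}. Hence $S$ is at
least as good as all of these, and so is $s_1$ in the spectral norm.
\item For general coefficients we claim no ordering between $s_1$ and the Bauer--Fike bound of
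\cite[Theorem 2.2]{BHJ1}. In the spectral norm, that bound is at least $\|C_T\|_2$. Lemma
\ref{lem-inertia}, with $X_i=I$ and $Y_i=B_i$, gives $\|C_T\|_2$ exactly, as the infimum of those
$x>a$ for which $M(x)$ is positive semidefinite. The bound of \cite[Theorem 2.9]{BHJ1}, obtained by
clearing denominators, can be larger or smaller than $s_1$; see Example \ref{ex-1}.
\item The estimate $\|C\|_2\le R$ and the rank argument of Theorem \ref{thm-sv} would give
\eqref{eq-main} only with $R^2$ in place of $P$. The loss is unbounded, as one sees by letting
$b\to\infty$ in Theorem \ref{thm-closed}.
\item The sharpness in Theorem \ref{thm-main} allows $m$ to vary. We have not determined the
optimal bounds for a prescribed $m$. For $k>n$, we have not determined the exact maximum of the
single modulus $|\lambda_k|$ outside the cases of Theorem \ref{thm-single}.
\end{enumerate}
\end{remark}

\section{Numerical results}\label{sec-4}

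The first two examples are taken from \cite{BHJ1}. In all three, the new bounds come from the
scalar equations or formulas shown.

\begin{example}\label{ex-1}
Let $m=1$ and $B_0=B_1=I_2$, as in \cite[Remark 3.3]{BHJ1}. Then $s_1$ is the root greater than
$a=|\alpha_1|$ of
\[
x(x^2-a^2-1)=|x^2-a^2-\overline{\alpha_1}|.
\]
Table \ref{tab-1} lists the values. The new bound is the smallest in the first three rows, and it
is exact for $\alpha_1=1$. In the last row \eqref{eq-tri} holds, so $s_1=R_0$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c}
\hline
$\alpha_1$ & $|\lambda_1|$ & $s_1$ & $R_0$ & Theorem 2.4 of \cite{BHJ1} & Theorem 2.9 of \cite{BHJ1}\\
\hline\hline
$1$ & 1.41 & 1.41 & 2.00 & 2.62 & 2.73\\
$\mathrm i$ & 1.55 & 1.85 & 2.00 & 2.62 & 2.09\\
$1.5$ & 1.58 & 1.85 & 2.28 & 3.12 & 3.27\\
$-1.5$ & 1.00 & 2.28 & 2.28 & 3.12 & 1.00\\
\hline
\end{tabular}
\caption{Upper bounds for Example \ref{ex-1}.}\label{tab-1}
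\end{table}
\end{example}

\begin{example}\label{ex-2}
Let $m=1$, $\alpha_1=2$, $B_0=\diag(1,1,2)$ and $B_1=\diag(0,0,-1)$, as in
\cite[Example 4.2]{BHJ1}. The eigenvalues are $1$ and $3$, and $s_1=3$. In the spectral norm,
$\nu(K(x))=1$ on $[0,1]$. So $L$ solves $x+x/(4-x^2)=1$, which gives $L\approx0.77$. The earlier
lower bound is $\widetilde R\approx0.38$.
\end{example}

\begin{example}\label{ex-3}
Let $T(\lambda)$ have unitary coefficients and $m=100$ poles on the unit circle. For every
eigenvalue, \cite[Theorem 2.4]{BHJ1} gives a bound of about $11.51$, and $R_0=11$. Here
$P_*=101.25$, and Table \ref{tab-2} shows the bounds of Theorem \ref{thm-unitary}. By Theorem
\ref{thm-single}, fewer than $7n$ of the $101n$ eigenvalues have modulus $2$ or more.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c|c|c}
\hline
$k$ & $1$ & $2n$ & $3n$ & $5n$ & $10n$ & $50n$\\
\hline\hline
Bound on $|\lambda_k|$ & 11.00 & 10.07 & 4.67 & 2.52 & 1.59 & 1.10\\
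\hline
\end{tabular}
\caption{Bounds for Example \ref{ex-3}, rounded upwards.}\label{tab-2}
\end{table}
\end{example}

\end{document}
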